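# Removing heavy tails from regression errors by a randomized transformation of the responses

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust procedures for the varying coefficient model, and for regression in general, are usually obtained by replacing the least-squares loss and rebuilding the theory. We show that one can change the data instead. Suppose that the errors are i.i.d. and independent of the covariates, that the regression function has a bounded exponential moment, and that a rough bound on the scale of both is available. The error law is otherwise arbitrary and unknown, and the regression function need not be smooth or sparse. We construct a randomized transformation of the responses whose output is close in total variation to a sample with the same covariates, the same regression function and i.i.d. nearly logistic errors. The scale of the new errors can be of any order larger than $\log n$. We also find the exact order of the scale needed by any transformation that is valid under these assumptions alone. It is $\log n$ for sub-exponential errors, $(\log n)^{3/2}$ for sub-Gaussian errors, $(\log n)^2$ for bounded errors and $n^{1/6}$ for exactly normal errors. As an application, under a separation condition, penalized least squares with free knots selects variables consistently in high-dimensional varying coefficient models whose errors have no moments.

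**Keywords** Comparison of experiments · Deconvolution · Free-knot spline · Heavy-tailed errors · Robust model selection · Varying coefficient model

## 1 Introduction

Data from a varying coefficient model (Hastie and Tibshirani 1993) satisfy

$$Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=\boldsymbol X_i^T\boldsymbol\beta(U_i),\qquad i=1,\dots,n. \tag{1}$$

Here $W_i=(\boldsymbol X_i,U_i)$ are the covariates and $\boldsymbol\beta$ is a vector of $p$ unknown functions. The errors are independent of the covariates and have an unknown common law $H$. The form of $\mu_i$ matters only in Sect. 4. Elsewhere $\mu_i$ may be any function of $W_i$.

Least-squares (LS) methods deteriorate when $H$ has heavy tails, and Han and Wellner (2019) quantify the loss in nonparametric problems. The usual remedy is another loss function. For model (1), Wang et al. (2009) use local ranks. Feng et al. (2015) combine the Wilcoxon dispersion with splines and the SCAD penalty, which gives a robust counterpart of the LS procedure of Wang et al. (2008). They leave free knots and $p>n$ for future work. Similar programmes have been carried out for sparse linear models (Wang et al. 2020) and general rank scores (Tu et al. 2026). Other estimators designed for heavy tails are studied by Baraud et al. (2017), Baraud and Maillard (2025) and Tajdini et al. (2026). Each method needs its own analysis.

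It would be more economical to remove the heavy tails from the data once, and then use any method built for light tails. Winsorizing or ranking the responses (Conover and Iman 1981) does not achieve this, because it distorts the regression function (Akritas 1990). There is also a classical obstruction. When a location parameter ranges over the whole line, randomization can only replace $H$ by a convolution of $H$ with another law (Boll 1955; Torgersen 1972), and this never lightens the tails.

The positive results that we know of need more information. Brown et al. (2008) and Cai and Zhou (2009) take medians over bins and obtain nearly normal data. This relies on a smooth regression function and a regular error density. Grama and Nussbaum (2002) prove asymptotic equivalence with a normal model for smooth functions and a known regular error law. Closest to our work, Lou et al. (2024) transform single observations from known uniform, Erlang and Laplace location models into observations from other families, by way of signed kernels. For unknown noise without moments, Diakonikolas et al. (2023) estimate the shift between two samples that also contain noise of bounded variance.

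We give a transformation that uses neither the error law nor any structure of the regression function beyond a bound on its size. Up to a vanishing total variation error, its output follows model (1) with the same $\mu_i$ and with new i.i.d. errors that have exponential tails. Because independence is preserved, high-probability guarantees for estimation, testing and selection transfer directly. The cost is a larger error scale. We determine its exact order, for transformations that must work for all such regression functions and error laws.

| New i.i.d. errors | Critical scale |
|---|---|
| Sub-exponential | $\log n$ |
| Sub-Gaussian | $(\log n)^{3/2}$ |
| Bounded | $(\log n)^{2}$ |
| Exactly normal | $n^{1/6}$ |

When a polynomial tail bound for $H$ is available, a second version confines the logarithmic cost to a vanishing fraction of the observations. The others only receive added noise of bounded variance.

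The transformation and its properties are the subject of Sect. 2. The critical scales are established in Sect. 3, and Sect. 4 returns to variable selection in model (1). Limitations are discussed in Sect. 5. All proofs are in the Appendix.

## 2 Methodology

Let $G$ be the average of the laws of $\mu_1,\dots,\mu_n$. The average law of the responses is $F=G*H$. Without structural assumptions $H$ cannot be estimated, but $F$ can. Our idea is to deconvolve each response by $F$ rather than by $H$. The error then cancels exactly. In its place appears a convolution inverse of $G$, which is the same for every observation and has light tails. Deconvolution produces signed densities, from which one cannot sample, so we use it only to make a small correction to a proper Markov kernel.

### 2.1 The transformation procedure

Throughout, $n\ge3$, $\|\cdot\|_1$ is the $L_1$ norm, and $\operatorname{sinc}x=\sin x/x$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Put

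$$\omega=1/32,\qquad k=2\lceil\log n\rceil,\qquad T=2^{13}k .$$

Fix a real even Schwartz function $V$ whose Fourier transform equals 1 on $[-5\omega/8,5\omega/8]$ and vanishes outside $[-7\omega/8,7\omega/8]$. Let

$$J(x)=V(x)\operatorname{sinc}^k\{x/(256k)\}.$$

The Fourier transform $\varphi_J(t)=\int e^{itx}J(x)dx$ equals 1 on $[-\omega/2,\omega/2]$ and vanishes outside $[-\omega,\omega]$.

For a probability law $P$, write $\rho(P)=\int\min(\omega|y|,2)\,P(dy)$. Let $\hat F$ be the empirical law of the responses and $\hat\varphi$ its characteristic function. If $\rho(\hat F)\le3/4$, then $|\hat\varphi|\ge1/4$ on $[-\omega,\omega]$, and we define

$$\hat D(x)=\frac1{2\pi}\int_{-\omega}^{\omega}e^{-itx}\frac{\varphi_J(t)}{\hat\varphi(t)}\,dt .$$

This is the deconvolution kernel of Stefanski and Carroll (1990) with an estimated denominator, as in Neumann (1997). Here the responses themselves take the place of a sample of errors.

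Let $\kappa(y,\cdot)$ be a probability density for each $y$. We call $\kappa$ the base kernel. Its failure to commute with a shift by $x$ is

$$\Lambda_y(x,w)=\kappa(y,w-x)-\kappa(y+x,w).$$

The corrected kernel is

$$\hat\kappa(y,w)=\kappa(y,w)+\int_{-T}^{T}\Big\{\frac1n\sum_{j=1}^n\Lambda_{Y_j}(x,w)\Big\}\hat D(x-y)\,dx . \tag{2}$$

It integrates to one in $w$. Given the data, we draw $\tilde Y_1,\dots,\tilde Y_n$ independently from the densities $\hat\kappa(Y_i,\cdot)$. If $\rho(\hat F)>3/4$, or if one of these functions takes a negative value, we set all $\tilde Y_i=0$. The covariates are not used.

We mainly use two base kernels. Let $\ell_R(w)=\{4R\cosh^2(w/2R)\}^{-1}$ be the logistic density with scale $R$. The *logistic kernel* is

$$\kappa(y,w)=\ell_R(w). \tag{3}$$

With this choice, all information about $\mu_i$ is carried by the correction in (2). Positivity will follow because shifts of $\ell_R$ have bounded likelihood ratios, the property that also underlies the Laplace mechanism of Dwork et al. (2006).

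For the second kernel, let $\psi^*$ be the density proportional to $\operatorname{sinc}^4(z/1024)\operatorname{sinc}^k\{z/(256k)\}$, and let $\psi$ be $\psi^*$ conditioned on $[-T,T]$. Both are even and bounded by $C/(1+z^4)$. Let $\chi_0$ equal 1 on $[-2R,2R]$, vanish outside $[-3R,3R]$ and be linear in between. For $0<\eta\le1/2$, put $\chi=(1-\eta)\,\chi_0*\psi$. The *trimming kernel* is

$$\kappa(y,w)=\chi(y)\psi(w-y)+\{1-\chi(y)\}\ell_R(w). \tag{4}$$

It adds noise of bounded variance to most moderate responses and replaces the others by logistic draws.

### 2.2 Asymptotic properties

We use three conditions on the model.

(C1) $W_1,\dots,W_n$ are independent, and may be nonrandom. The errors are i.i.d. with law $H$ and are independent of $(W_1,\dots,W_n)$.

(C2) $n^{-1}\sum_{i=1}^nE\exp|\mu_i|\le e$.

(C3) $H([-1,1])\ge3/4$.

*Remark 1* Condition (C3) only fixes the unit of measurement. Every law satisfies it once the responses are divided by a large enough constant. The same is true of (C2) for bounded or sub-exponential regression functions. No moment, symmetry or density is required of $H$.

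For a law $Q$ on the line, let $\mathrm{TV}_n(Q)$ be the total variation distance between the laws of

$$(W_i,\tilde Y_i)_{i\le n}\qquad\text{and}\qquad(W_i,\mu_i+\tilde\varepsilon_i)_{i\le n},$$

where the $\tilde\varepsilon_i$ are i.i.d. with law $Q$ and independent of the covariates. The next two conditions concern the base kernel and involve a number $\tau>0$.

(C4) $\big\|\kappa(y,\cdot)-\int\kappa(y+z,\cdot)J(z)dz\big\|_1\le\tau/n$ for all $y$.

(C5) There are functions $q>0$ and $\alpha\ge0$ with $n^{-1}\sum_iE\alpha(Y_i)\le\tau$ such that, for all $y$, $w$ and $|x|\le T$,

$$\kappa(y,w)\ge q(w),\qquad|\Lambda_y(x,w)|\le\alpha(y)q(w),\qquad\|\Lambda_y(x,\cdot)\|_1\le\tau .$$

The first theorem says that (2) turns any such kernel into one that preserves the regression model.

**Theorem 1** *Under (C1)–(C5) with $\tau\le c$, there is a nonrandom law $Q$ such that*

$$\mathrm{TV}_n(Q)\le C(\tau+n^{-1}).$$

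*Its density $\tilde h$ satisfies $|\tilde h(w)-E\kappa(\varepsilon_1,w)|\le\min(C\tau,1/2)\,q(w)$.*

For the two kernels above, this gives the following. Write $\bar H(t)=P(|\varepsilon_1|>t)$.

**Theorem 2** *Assume (C1)–(C3).*

(i) *Use the logistic kernel with $R\ge C\log n$. There is a law $Q$ with density $\tilde h$ such that*

$$\mathrm{TV}_n(Q)\le C\Big(\frac{\log n}R+\frac1n\Big),\qquad\sup_w\Big|\frac{\tilde h(w)}{\ell_R(w)}-1\Big|\le\min\Big(\frac{C\log n}R,\frac12\Big).$$

(ii) *Use the trimming kernel with $1/n\le\eta\le1/2$, and suppose that*

$$\tau_n=\Big\{\frac1R+\frac{\bar H(R/2)}{\eta}\Big\}\log n+\frac1n\le c .$$

*There is a law $Q$ with $\mathrm{TV}_n(Q)\le C\tau_n$ and with density $h_1+h_2$, where $h_1$ vanishes outside $[-4R,4R]$ and*

$$0\le h_1\le\psi*H,\qquad\int h_1\ge1-2\eta,\qquad0\le h_2\le3\eta\,\ell_R .$$

*Remark 2* Apply any procedure to the transformed sample. The probability that it fails, for instance by selecting a wrong model or by missing the target of a confidence set, differs by at most $\mathrm{TV}_n(Q)$ from the corresponding probability in model (1) with error law $Q$. The procedure may be discontinuous, and its working model may be wrong. Since $Q$ is unknown, the guarantee being transferred must be uniform over a class that contains $Q$. The mean of $Q$ need not be zero, so an intercept should be fitted.

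### 2.3 Selection of tuning parameters

In part (i), any $R$ with $R/\log n\to\infty$ will do, whatever $H$ is. If the unit in Remark 1 is unknown, the responses can be divided by any sequence that tends to infinity, however slowly. For a fixed error law and uniformly sub-exponential $\mu_i$, conditions (C2) and (C3) then hold for large $n$.

For part (ii), suppose that $\bar H(t)=O(t^{-\gamma})$ for some $\gamma>0$. Take $R=(\log n)^r$ and $\eta=(\log n)^{-r'}$, with $r>1$ and $0<r'<r\gamma-1$. Then $\tau_n\to0$, and $Q$ is within $2\eta\to0$ of $\psi*H$ in total variation. If $\gamma>2$, we can also arrange $r'>2r$. The second moment of $Q$ is then at most $E\varepsilon_1^2+C$.

## 3 The price of light tails

We now ask whether another transformation could produce smaller errors. In this section $\boldsymbol\mu=(\mu_1,\dots,\mu_n)^T$ is nonrandom. For a class $\mathcal Q$ of laws, define

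$$\Delta_n(\mathcal Q)=\inf\ \sup_{\boldsymbol\mu,H}\ \inf_{Q\in\mathcal Q}\mathrm{TV}_n(Q).$$

The supremum is over all $\boldsymbol\mu$ and $H$ satisfying (C2) and (C3). The outer infimum is over all Markov kernels from $\mathbb R^n$ to $\mathbb R^n$, so each output may depend on the whole sample in any way. This is a deficiency in the sense of Le Cam (1964), except that the new error law may depend on $(\boldsymbol\mu,H)$.

For $1\le a<\infty$, let $\mathcal Q_a(s)$ consist of the laws $Q$ such that, for some $x_0$,

$$Q(|x-x_0|>t)\le2\exp\{-(t/s)^a\}\quad\text{for all }t>0 .$$

Let $\mathcal Q_\infty(s)$ consist of the laws supported on an interval of length $2s$.

**Theorem 3** *For each $a\in[1,\infty]$,*

$$\Delta_n\{\mathcal Q_a(s_n)\}\to\begin{cases}0&\text{if }s_n/(\log n)^{2-1/a}\to\infty,\\1&\text{if }s_n/(\log n)^{2-1/a}\to0.\end{cases}$$

*The first limit is attained by (2) with the logistic kernel.*

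Exact normality is far more expensive. Let $\mathcal N(s)$ be the class of normal laws with any mean and with variance at most $s^2$.

**Theorem 4** *We have $\Delta_n\{\mathcal N(s_n)\}\to0$ if $s_n/n^{1/6}\to\infty$, and $\Delta_n\{\mathcal N(s_n)\}\to1$ if $s_n/n^{1/6}\to0$.*

*Remark 3* Both lower bounds use only $\boldsymbol\mu\in\{0,1\}^n$ and error laws with mass at least $3/4$ at zero. They remain valid if $H$ must have finite Fisher information, as in Feng et al. (2015). Indeed, a transformation for such errors yields one for our laws if smooth noise supported on $[-1,1]$ is added first. The bounds do not apply to transformations that exploit smoothness of the regression function, so there is no conflict with Cai and Zhou (2009).

## 4 Variable selection with free knots

We illustrate Remark 2 on two extensions suggested by Feng et al. (2015): knots chosen from the data, and more covariates than observations.

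With free knots, the Wilcoxon dispersion $n^{-1}\sum_{i<j}|e_i-e_j|$ of the residuals no longer protects against heavy tails. Suppose that $\boldsymbol\beta=\mathbf 0$, the errors are Cauchy, the $U_i$ are distinct and some covariate never vanishes. A linear spline with three adjacent knots can remove the largest residual. This lowers the dispersion by an amount of order $n$ in probability, so a penalty of smaller order admits a spurious variable.

Let the covariates be nonrandom, and fix a spline degree of at most three. A candidate $M$ consists of a set $S(M)\subseteq\{1,\dots,p\}$ and, for each $l\in S(M)$, a set of knots chosen from $U_1,\dots,U_n$. Let $K(M)$ be the total number of basis functions, including an intercept. Let $\boldsymbol\Pi_M$ be the projection onto the corresponding space of fitted values, and let $|\cdot|$ denote the Euclidean norm of a vector or the size of a set. We transform the responses with the logistic kernel and let $\hat M$ minimize

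$$n^{-1}|\tilde{\boldsymbol Y}-\boldsymbol\Pi_M\tilde{\boldsymbol Y}|^2+\lambda K(M)+\nu|S(M)| . \tag{5}$$

The best balance of approximation error and dimension available with the variables in $S$ is

$$r(S)=\min_{M:S(M)=S}\big\{n^{-1}|\boldsymbol\mu-\boldsymbol\Pi_M\boldsymbol\mu|^2+\lambda K(M)\big\}.$$

Let $S_0$ be the set of relevant variables.

**Theorem 5** *Assume (C1)–(C3), $R\ge C\log n$ and $\lambda\ge CR^2\log n\log(np)/n$. Suppose that $r(S_0)<2\nu/3$, and that $r(S)\ge2\nu(|S_0|-|S|+1)$ for every $S\ne S_0$ with $|S|\le|S_0|$. Then, with probability at least $1-C(R^{-1}\log n+n^{-1})$,*

$$S(\hat M)=S_0\qquad\text{and}\qquad\min_{b\in\mathbb R}n^{-1}|\boldsymbol\Pi_{\hat M}\tilde{\boldsymbol Y}-\boldsymbol\mu-b\mathbf 1|^2\le3r(S_0).$$

The condition on $r(S)$ says that no other set of at most $|S_0|$ variables explains the signal with few knots. The proof is the usual one for penalized LS with light tails (Barron et al. 1999). The heavy tails are handled entirely by Theorem 2.

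## 5 Discussion

Under (C1)–(C3), heavy-tailed errors can be exchanged for light-tailed ones without changing the regression function, and Theorems 3 and 4 give the worst-case cost. For a correctly specified model of small dimension, a rank estimator avoids this cost and remains preferable. The transformation is useful when the method or its theory is available only for light tails.

Our constants were chosen to keep the proofs short and are far too large for practice. We make no claim about performance in moderate samples. The lower bounds are worst-case statements, and the critical scale for one fixed $H$ may be smaller. Finally, the cancellation in (2) needs a common error law. We do not know whether a similar transformation exists for errors $\sigma(U)\varepsilon$ with an unknown smooth function $\sigma$.

## Appendix: Proofs of Theorems

Let $\mathbb B$ be the Banach space of real integrable functions whose Fourier transforms vanish outside $[-\omega,\omega]$, with norm $\|\cdot\|_1$. Bernstein's inequality states that $\|u'\|_1\le\omega\|u\|_1$ for $u\in\mathbb B$ (Boas 1954, Chap. 11). Hence $\|u-u(\cdot-y)\|_1\le\min(\omega|y|,2)\|u\|_1$, and for every probability law $P$,

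$$\|u-P*u\|_1\le\rho(P)\|u\|_1,\qquad u\in\mathbb B. \tag{6}$$

If $\rho(P)\le3/4$, convolution with $P$ is therefore invertible on $\mathbb B$. The inverse is $u\mapsto\sum_{j\ge0}(\delta_0-P)^{*j}*u$, where $\delta_y$ is the point mass at $y$, and its norm is at most 4.

By (C2) and Jensen's inequality, $\rho(G)\le\omega$. By (C3),

$$\rho(F)\le\rho(G)+\rho(H)\le2\omega+1/2=9/16 .$$

Hoeffding's inequality then gives

$$P\{\rho(\hat F)>3/4\}\le e^{-cn}. \tag{7}$$

Let $D\in\mathbb B$ solve $F*D=J$, and put $d=H*D$. When $\rho(\hat F)\le3/4$, the function $\hat D$ solves $\hat F*\hat D=J$. The norms of $D$, $d$ and $\hat D$ are at most $4\|V\|_1$.

**Lemma 1** *Under (C2) and (C3), $\int_{|x|>T/2}|d|\le Cn^{-2}$ and $\int|x|^3|d(x)|dx\le C$.*

*Proof* Since $G*d=J$, we have $d=\sum_{j\ge0}u_j$ with $u_j=(\delta_0-G)^{*j}*J$. By (6), $\|u_j\|_1\le C\omega^j$, so the terms with $j>k$ have total norm at most $C\omega^k$.

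Next, $|u_j|\le(\delta_0+G)^{*j}*|J|$. The measure $(\delta_0+G)^{*j}$ has mass $2^j$, and by (C2) its integral of $e^{|x|}$ is at most $4^j$. Also $|J(x)|\le8^{-k}|V(x)|$ for $|x|>T/4$. Therefore

$$\sum_{j\le k}\int_{|x|>T/2}|u_j|\le C\sum_{j\le k}\big(4^je^{-T/4}+2^j8^{-k}\big)\le C4^{-k}\le Cn^{-2}.$$

Finally, $|J|\le|V|$ and Minkowski's inequality give $\int x^6|u_j|\le C2^j(j+1)^6$. By the Cauchy–Schwarz inequality, $\int|x|^3|u_j|\le C(2\omega)^{j/2}(j+1)^3$, which is summable. □

The population version of (2) is $\kappa^\circ=\kappa+\Gamma$, where

$$\Gamma(y,w)=\int_{-T}^Tv(x,w)D(x-y)\,dx,\qquad v(x,w)=\int\Lambda_y(x,w)F(dy).$$

Define $g(w)=\int\kappa(y,w)F(dy)$ and $p_t(w)=E\kappa^\circ(t+\varepsilon_1,w)$.

**Lemma 2** *Under (C1)–(C4), for $|t|\le T/2$,*

$$\|p_t-(g*d)(\cdot-t)\|_1\le\tau/n+Cn^{-2}.$$

*Proof* Since $ED(x-t-\varepsilon_1)=d(x-t)$,

$$p_t(w)=E\kappa(t+\varepsilon_1,w)+\int_{-T}^Tv(x,w)d(x-t)\,dx .$$

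We have $\|v(x,\cdot)\|_1\le2$ for all $x$. By Lemma 1, extending the integral to the whole line changes it by at most $Cn^{-2}$ in $L_1$. Now $v(x,w)=g(w-x)-\int\kappa(y+x,w)F(dy)$ and $F*d=H*J$. So the extended integral equals

$$(g*d)(w-t)-E\int\kappa(t+\varepsilon_1+z,w)J(z)\,dz .$$

By (C4), the last expectation is within $\tau/n$ of $E\kappa(t+\varepsilon_1,\cdot)$ in $L_1$. □

Write $\hat\Gamma=\hat\kappa-\kappa$ and $\|u\|_q^2=\int u^2/q$.

**Lemma 3** *Under (C1)–(C3) and (C5),*

$$E\Big[I\{\rho(\hat F)\le3/4\}\sum_{i=1}^n\|\hat\Gamma(Y_i,\cdot)-\Gamma(Y_i,\cdot)\|_q^2\Big]\le C\tau^2 .$$

*Proof* We first extend $\hat D$, and with it $\hat\Gamma$, to all samples. Define operators on $\mathbb B$ by

$$Au=\min\Big\{1,\frac3{4\rho(\hat F)}\Big\}(u-\hat F*u),\qquad L=\sum_{j\ge0}A^j,$$

and set $\hat D=LJ$. This agrees with the earlier definition when $\rho(\hat F)\le3/4$. For every sample, $\|A\|\le3/4$ and $\|L\|\le4$.

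A superscript $(j)$ will mean that $Y_j$ is replaced by an independent copy $Y_j'$. The replacement changes $\rho(\hat F)$ by at most $2/n$, and it changes convolution with $\hat F$ by at most $2/n$ in operator norm. Hence $\|L-L^{(j)}\|\le C/n$ and $\|\hat D-\hat D^{(j)}\|_1\le C/n$.

Put $b(y)=\{\tau\alpha(y)\}^{1/2}$. By (C5), $\|\Lambda_y(x,\cdot)\|_q\le b(y)$ for $|x|\le T$, and $\int b^2dF\le\tau^2$. Minkowski's inequality gives

$$\sup_y\|\hat\Gamma(y,\cdot)-\hat\Gamma^{(j)}(y,\cdot)\|_q\le\zeta_j:=\frac Cn\Big\{b(Y_j)+b(Y_j')+\int b\,d\hat F\Big\}, \tag{8}$$

and $\sum_jE\zeta_j^2\le C\tau^2/n$. The Efron–Stein inequality, applied to each coordinate in an orthonormal basis, shows that for each $y$,

$$E\|\hat\Gamma(y,\cdot)-E\hat\Gamma(y,\cdot)\|_q^2\le C\tau^2/n .$$

We turn to the bias. Let $F_j$ be the law of $Y_j$. When $\rho(\hat F)\le3/4$,

$$\hat D-D=-\frac1n\sum_{j=1}^nL\{(\delta_{Y_j}-F_j)*D\}.$$

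Both sides are bounded in $L_1$ for all samples. Replacing $L$ by $L^{(j)}$ in the $j$th summand changes it by at most $C/n$ and gives it mean zero. Together with (7), this yields $\|E\hat D-D\|_1\le C/n$.

In the same way, replace $\hat D$ by $\hat D^{(j)}$ in the $j$th summand of (2). The two factors in that summand become independent, and we obtain

$$\Big\|E\hat\Gamma(y,\cdot)-\int_{-T}^Tv(x,\cdot)\,E\hat D(x-y)\,dx\Big\|_q\le C\tau/n .$$

Since $\|v(x,\cdot)\|_q\le\tau$ for $|x|\le T$, it follows that $\|E\hat\Gamma(y,\cdot)-\Gamma(y,\cdot)\|_q\le C\tau/n$. Thus

$$\sup_yE\|\hat\Gamma(y,\cdot)-\Gamma(y,\cdot)\|_q^2\le C\tau^2/n .$$

Finally, $\hat\Gamma^{(i)}$ has the law of $\hat\Gamma$ and is independent of $Y_i$. By (8),

$$E\|\hat\Gamma(Y_i,\cdot)-\Gamma(Y_i,\cdot)\|_q^2\le2E\zeta_i^2+C\tau^2/n .$$

Summing over $i$ proves the lemma. □

We shall use the standard Hellinger bound for products of densities,

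$$\mathrm{TV}^2\Big(\bigotimes_if_i,\bigotimes_ig_i\Big)\le\sum_i\int\frac{(f_i-g_i)^2}{f_i+g_i}. \tag{9}$$

*Proof of Theorem 1* Let $c_0=1/(8\|V\|_1)$ and assume $\tau\le c_0$. By (C5), $|\Gamma(y,w)|\le4\|V\|_1\tau q(w)\le q(w)/2$. Hence $\kappa^\circ(y,\cdot)$ is a probability density that is at least $q/2$. Put $\tilde h=p_0$. The stated bound on $\tilde h$ follows.

On the event $\Omega=\{\rho(\hat F)\le3/4,\ \int\alpha\,d\hat F\le c_0\}$, the same argument gives $\hat\kappa\ge q/2$. By (7) and Markov's inequality, $P(\Omega^c)\le e^{-cn}+C\tau$.

Let the $Y_i^\circ$ be drawn independently from $\kappa^\circ(Y_i,\cdot)$. On $\Omega$, apply (9) conditionally on the data, and then use Lemma 3. This shows that the laws of $(W_i,\tilde Y_i)_{i\le n}$ and $(W_i,Y_i^\circ)_{i\le n}$ are within $P(\Omega^c)+C\tau$ in total variation.

The kernel $\kappa^\circ$ is nonrandom. Given the covariates, the $Y_i^\circ$ are therefore independent with densities $p_{\mu_i}$. By (C2), $P(\max_i|\mu_i|>T/2)\le ne^{1-T/2}\le C/n$. Outside this event, Lemma 2 at $t=\mu_i$ and at $t=0$ gives

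$$\|p_{\mu_i}-\tilde h(\cdot-\mu_i)\|_1\le2\tau/n+Cn^{-2}.$$

Summing over $i$ completes the proof. □

*Proof of Theorem 2* The hypotheses allow us to assume $R\ge2T$. Since $|(\log\ell_R)'|\le1/R$,

$$|\ell_R(w-x)-\ell_R(w)|\le(2T/R)\,\ell_R(w),\qquad|x|\le T. \tag{10}$$

(i) The left side of (C4) is zero because $\int J=1$. By (10), condition (C5) holds with $q=\ell_R$ and $\alpha\equiv\tau=2T/R$. Apply Theorem 1.

(ii) Let $\kappa^*$ be defined as in (4), with $\psi^*$ in place of $\psi$ throughout. The Fourier transform of $\psi^*$ vanishes outside $[-\omega/4,\omega/4]$. So $y\mapsto\kappa^*(y,w)$ is a constant plus an integrable function whose Fourier transform vanishes outside $[-\omega/2,\omega/2]$. Convolution with $J$ leaves it unchanged. Moreover,

$$\sup_y\|\kappa(y,\cdot)-\kappa^*(y,\cdot)\|_1\le3\|\psi-\psi^*\|_1\le C32^{-k}.$$

Hence the left side of (C4) is at most $Cn^{-2}$.

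Take $q=\eta\ell_R$. Direct calculation gives

$$\Lambda_y(x,w)=\{\chi(y)-\chi(y+x)\}\{\psi(w-x-y)-\ell_R(w)\}+\{1-\chi(y)\}\{\ell_R(w-x)-\ell_R(w)\}.$$

Let $|x|\le T$. The factor $\chi(y)-\chi(y+x)$ is at most $T/R$ in absolute value, and it vanishes unless $R<|y|<4R$. For such $y$, the function $\psi(w-x-y)$ is supported in $|w|\le5R$, so it is at most $CR\,\ell_R(w)$. Also $1-\chi(y)\le\eta+I(|y|>R)$. Using (10), we obtain $\|\Lambda_y(x,\cdot)\|_1\le4T/R$ and $|\Lambda_y(x,w)|\le\alpha(y)q(w)$ with

$$\alpha(y)=CT\{R^{-1}+\eta^{-1}I(|y|>R)\}.$$

By (C2), $F(|y|>R)\le\bar H(R/2)+e^{1-R/2}$. Also $e^{-R/2}/\eta\le ne^{-R/2}\le C/R$. Thus (C4) and (C5) hold with $\tau=C\tau_n$, and Theorem 1 applies.

Put $h_1(w)=E\{\chi(\varepsilon_1)\psi(w-\varepsilon_1)\}$. This function is at most $\psi*H$ and vanishes outside $[-4R,4R]$. Since $\tau_n\le c$ implies $\bar H(R)\le\eta$, we have $\eta\le1-\int h_1\le2\eta$. By Theorem 1, $h_2=\tilde h-h_1$ differs from $(1-\int h_1)\ell_R$ by at most $\eta\ell_R/2$. The bounds on $h_2$ follow. □

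The lower bound in Theorem 3 needs an elementary form of the two-constants theorem.

**Lemma 4** *Let $\phi(z)=\sum_{j\ge0}b_jz^j$ with $|b_j|\le1$. Suppose that $|\phi|\le\delta<1$ on a closed subset of $[0,1/8]$ of measure at least $\theta>0$. Then $|b_j|\le9\cdot8^j\delta^\vartheta$ for all $j$, where $\vartheta=\log2/\{2\log(e/\theta)\}$.*

*Proof* Choose points $z_1<\dots<z_m$ in the set with $|z_i-z_l|\ge\theta|i-l|/m$. Let $\phi_m$ be the polynomial of degree less than $m$ that interpolates $\phi$ at these points. For complex $|z|\le1/8$, Lagrange's formula gives

$$|\phi_m(z)|\le\delta\sum_{i=1}^m\frac{\{m/(4\theta)\}^{m-1}}{(i-1)!\,(m-i)!}\le\delta(e/\theta)^m .$$

Hermite's remainder formula on the circle of radius $5/8$ gives $|\phi(z)-\phi_m(z)|\le4\cdot2^{-m}$. Both bounds also hold for $m=0$, with $\phi_0=0$. Taking $m=\lfloor\log(1/\delta)/\{2\log(e/\theta)\}\rfloor$, we get $|\phi|\le9\delta^\vartheta$ on $|z|\le1/8$. Cauchy's estimate finishes the proof. □

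*Proof of Theorem 3* **Upper bound.** Use Theorem 2(i) with $R$ defined by $s_n=2R(\log n)^{1-1/a}$, so that $R/\log n\to\infty$. Then $Q(|x|>t)\le4e^{-t/R}$. Let $Q'$ be $Q$ conditioned on $|x|\le2R\log n$. Replacing $Q$ by $Q'$ changes $\mathrm{TV}_n$ by at most $4/n$. This settles $a=\infty$. For $a<\infty$ and $t\le2R\log n$,

$$Q'(|x|>t)\le\min(1,4e^{-t/R})\le2e^{-t/(2R)}\le2\exp\{-(t/s_n)^a\}.$$

Hence $Q'\in\mathcal Q_a(s_n)$.

**Lower bound.** Let $s_n=o\{(\log n)^{2-1/a}\}$. Suppose that $\Delta_n\{\mathcal Q_a(s_n)\}<1-\theta$ along a subsequence, for some $\theta>0$, and fix transformations that achieve this. Let $\vartheta$ be the exponent in Lemma 4 for sets of measure $\theta/32$. Put $N=2\lfloor\vartheta\log n/60\rfloor$, and take $n$ large.

*Step 1: many models with the same law of the responses.* On the nonnegative integers, define the probability mass functions

$$f_0(y)=\tfrac78\,8^{-y},\qquad g_N(y)=N^{-1}(1-N^{-1})^y,\qquad f_1=\tfrac78\delta_0+\tfrac18g_N,\qquad f=f_0*f_1 .$$

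Since $f(y)\ge f(y-1)/8$, we have $f(y-j)\le8^jf(y)$. Let $u$ be the uniform law on $\{0,\dots,N-1\}$. Then $u\le eg_N$ and $u*g_N\le eg_N$, so $u*f_1\le8ef_1$. Convolving with $f_0$ gives

$$f(y)\ge\frac1{8eN}\sum_{j=0}^{N-1}f(y-j). \tag{11}$$

For $t\in[1/128,1/64]$, put

$$H_t(y)=(1+t)\sum_{j\ge0}(-t)^jf(y-j).$$

The terms alternate in sign and decrease in size, so $H_t\ge0$. The total mass is one, and $H_t(0)\ge(7/8)^2>3/4$. Thus $H_t$ satisfies (C3).

Let the errors have law $H_t$, and give the $\mu_i$ independent Bernoulli priors with mean $t/(1+t)$. Then the $Y_i$ are i.i.d. with law $f$. In particular, the joint law $P$ of $(\boldsymbol Y,\tilde{\boldsymbol Y})$ does not depend on $t$. Given $(\boldsymbol Y,\tilde{\boldsymbol Y})$, the $\mu_i$ are independent, and

$$P_t(\mu_i=0\mid\boldsymbol Y,\tilde{\boldsymbol Y})=\sum_{j\ge0}(-t)^j\frac{f(Y_i-j)}{f(Y_i)}. \tag{12}$$

*Step 2: a consequence of i.i.d. new errors.* Define

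$$\Psi_t(x)=\frac1n\sum_{i=1}^n\{\mu_i-t(1-\mu_i)\}\,I(\tilde Y_i-\mu_i>x).$$

The weights have prior mean zero. With prior probability tending to one, their average is at most $n^{-1/3}/2$ in absolute value. Fix such a $\boldsymbol\mu$, and suppose that the $\tilde Y_i-\mu_i$ were i.i.d. with a law in $\mathcal Q_a(s_n)$. Then, with probability tending to one,

$$\sup_x|\Psi_t(x)|\le n^{-1/3},\qquad\max_i\tilde Y_i-\min_i\tilde Y_i\le r_n:=1+2s_n(2\log n)^{1/a}. \tag{13}$$

The first bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality in each of the two groups $\mu_i=0$ and $\mu_i=1$. The second follows from a union bound. All these statements are uniform in $t$, $\boldsymbol\mu$ and the law of the new errors. For the actual output, (13) therefore has probability at least $\theta-o(1)$. Note that $r_n=o(\log^2n)$.

Put

$$\nu_j(x)=\frac1n\sum_{i=1}^n\frac{f(Y_i-j)}{f(Y_i)}\,I(\tilde Y_i>x),$$

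so that $0\le\nu_j\le8^j$. By (12),

$$\Phi_t(x):=E_t\{\Psi_t(x)\mid\boldsymbol Y,\tilde{\boldsymbol Y}\}=t\sum_{j\ge0}(-t)^j\{\nu_{j+1}(x+1)-\nu_j(x)\}.$$

Condition on $(\boldsymbol Y,\tilde{\boldsymbol Y})$ and order the observations by $\tilde Y_i$. Then $n(\Psi_t-\Phi_t)$ is a sum of two partial-sum processes of independent, bounded, centred variables. By Kolmogorov's inequality, $\sup_x|\Psi_t-\Phi_t|\le n^{-1/3}$ with probability at least $1-Cn^{-1/3}$. Hence, for all $t$ and large $n$,

$$P\Big\{\sup_x|\Phi_t(x)|\le2n^{-1/3},\ \max_i\tilde Y_i-\min_i\tilde Y_i\le r_n\Big\}\ge\theta/2 .$$

Since $P$ does not depend on $t$, Fubini's theorem provides one realization of $(\boldsymbol Y,\tilde{\boldsymbol Y})$ with two properties. The range of $\tilde{\boldsymbol Y}$ is at most $r_n$. Also, $\sup_x|\Phi_{z/8}(x)|\le2n^{-1/3}$ for all $z$ in a closed subset of $[1/16,1/8]$ of measure at least $\theta/32$. Fix this realization.

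*Step 3: the range must be large.* For each $x$, the function $z\mapsto\Phi_{z/8}(x)/z$ has Taylor coefficients

$$b_j=(-1)^j8^{-j-1}\{\nu_{j+1}(x+1)-\nu_j(x)\},$$

and $|b_j|\le1$. Lemma 4 gives $|\nu_{j+1}(x+1)-\nu_j(x)|\le C64^jn^{-\vartheta/3}$ for all $x$ and $j$. By the choice of $N$, for large $n$,

$$|\nu_j(x)-\nu_0(x-j)|\le\delta_n:=n^{-\vartheta/6}\qquad\text{for all }x\text{ and }0\le j\le N .$$

Combining this with (11) and the monotonicity of $\nu_0$, we obtain

$$\nu_0(x)\ge\frac1{8eN}\sum_{j=N/2}^{N-1}\nu_j(x)\ge\frac1{44}\,\nu_0(x-N/2)-\delta_n .$$

For $x_0<\min_i\tilde Y_i$ we have $\nu_0(x_0)=1$. By induction, $\nu_0(x_0+lN/2)\ge44^{-l}-2\delta_n$. This is positive for $l=\lfloor\log\{1/(3\delta_n)\}/\log44\rfloor$, so some $\tilde Y_i$ exceeds $x_0+lN/2$. The range of $\tilde{\boldsymbol Y}$ is therefore at least $lN/2\ge c\vartheta^2\log^2n$. This contradicts $r_n=o(\log^2n)$. □

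*Proof of Theorem 4* **Upper bound.** Put $\sigma=s_n/2$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Let $q$ be the density proportional to $\exp\{-\varrho(w/\sigma)\}$, where $\varrho$ is Huber's loss: $\varrho(x)=x^2/2$ for $|x|\le3\sqrt{\log n}$, continued along its tangents. For large $n$ we have $q\ge\phi_\sigma/2$, $\|q-\phi_\sigma\|_1\le Cn^{-2}$ and $|(\log q)'|\le3\sqrt{\log n}/\sigma$.

Theorem 1 therefore applies to $\kappa(y,w)=q(w)$, with $\tau=CT\sqrt{\log n}/\sigma\to0$. It gives a density $\tilde h=p_0\ge\phi_\sigma/4$. Let $d_T$ be the restriction of $d$ to $[-T,T]$. By Lemmas 1 and 2,

$$B=\tilde h-\phi_\sigma*d_T\qquad\text{satisfies}\qquad\|B\|_1\le\tau/n+Cn^{-2}.$$

Let $m_j=\int x^jd_T(x)dx$. By Lemma 1, $m_0=1+O(n^{-2})$, while $m_1$, $m_2$ and $\int|x|^3|d_T|$ are bounded. In the Hilbert space $L_2(dw/\phi_\sigma)$, Taylor's theorem gives, for $|x|\le\sigma$,

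$$\phi_\sigma(\cdot-x)=\phi_\sigma-x\phi_\sigma'+\tfrac12x^2\phi_\sigma''+O(|x|^3/\sigma^3).$$

Since $T\le\sigma$ for large $n$, it follows that

$$\phi_\sigma*d_T=\phi_\sigma-m_1\phi_\sigma'+\tfrac12m_2\phi_\sigma''+O(\sigma^{-3}+n^{-2}).$$

Let $\phi^*$ be the normal density with mean $m_1$ and variance $\sigma^2+m_2-m_1^2$, which is at most $s_n^2$ for large $n$. By Taylor's theorem and the identity $\partial\phi_\sigma/\partial(\sigma^2)=\phi_\sigma''/2$, it has the same expansion. Thus $B'=\phi_\sigma*d_T-\phi^*$ has norm $O(\sigma^{-3}+n^{-2})$ in $L_2(dw/\phi_\sigma)$. Treating the sets $\{|B|\le|B'|\}$ and $\{|B|>|B'|\}$ separately, we get

$$\int\frac{(\tilde h-\phi^*)^2}{\tilde h+\phi^*}\le16\int\frac{B'^2}{\phi_\sigma}+2\|B\|_1\le C\Big(\sigma^{-6}+\frac\tau n+n^{-2}\Big)=o(n^{-1}).$$

By (9), replacing $\tilde h$ by $\phi^*$ changes $\mathrm{TV}_n$ by $o(1)$.

**Lower bound.** Let $s_n=o(n^{1/6})$, and suppose that $\Delta_n\{\mathcal N(s_n)\}<1-\theta$ along a subsequence. Use the models of Step 1 in the preceding proof, with $N=2$. Let $Z_n$ be the third central sample moment of $\tilde{\boldsymbol Y}$.

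Suppose that, given $\boldsymbol\mu$, the $\tilde Y_i-\mu_i$ were i.i.d. with a law in $\mathcal N(s_n)$. Then $Z_n$ would differ from the third central sample moment of $\boldsymbol\mu$ by $O_p\{(1+s_n)^3/\sqrt n\}=o_p(1)$, uniformly. Under the prior with parameter $t$, the latter moment converges in probability to $t(1-t)/(1+t)^3$. This limit is strictly increasing on $[1/128,1/64]$.

Hence, for each $t$, the actual $Z_n$ falls in any fixed neighbourhood of $t(1-t)/(1+t)^3$ with probability at least $\theta-o(1)$. But the law of $Z_n$ does not depend on $t$. Taking more than $1/\theta$ values of $t$, with disjoint neighbourhoods, gives a contradiction. □

*Proof of Theorem 5* By the upper bound in the proof of Theorem 3, we may assume that the $\tilde Y_i-\mu_i$ are i.i.d. with a law in $\mathcal Q_2(s)$, where $s=2R\sqrt{\log n}$. This costs $C(R^{-1}\log n+n^{-1})$ in probability. Every candidate contains an intercept, so we may centre these errors. Call the centred vector $\boldsymbol\xi$. Its coordinates are independent and sub-Gaussian with constant $Cs$.

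Put $\boldsymbol e_M=\boldsymbol\mu-\boldsymbol\Pi_M\boldsymbol\mu$. Let $Z_M$ be the squared norm of the projection of $\boldsymbol\xi$ onto the span of $\boldsymbol e_M$ and the range of $\boldsymbol\Pi_M$. A $1/2$-net of the unit sphere of this span gives

$$P[Z_M>Cs^2\{K(M)+x\}]\le e^{-x},\qquad x>0 .$$

In the truncated power basis, each candidate is a subset of a dictionary of at most $1+p(n+4)\le(np)^2$ functions. So at most $(np)^{2K}$ candidates have $K(M)=K$. Take $x=3K(M)\log(np)$. With probability at least $1-2/n$, we then have $Z_M\le n\lambda K(M)/4$ for all $M$.

Now

$$|\tilde{\boldsymbol Y}-\boldsymbol\Pi_M\tilde{\boldsymbol Y}|^2-|\boldsymbol\xi|^2=|\boldsymbol e_M|^2+2\boldsymbol e_M^T\boldsymbol\xi-|\boldsymbol\Pi_M\boldsymbol\xi|^2,$$

and the last two terms together are at most $|\boldsymbol e_M|^2/2+2Z_M$ in absolute value. Put $r_M=n^{-1}|\boldsymbol e_M|^2+\lambda K(M)$. On the event above, the criterion (5) minus $n^{-1}|\boldsymbol\xi|^2$ lies between $r_M/2+\nu|S(M)|$ and $3r_M/2+\nu|S(M)|$.

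The best candidate on $S_0$ therefore has a value below $\nu(|S_0|+1)$. Every candidate on another set has a value of at least $\nu(|S_0|+1)$. Hence $S(\hat M)=S_0$, and comparing candidates on $S_0$ gives $r_{\hat M}\le3r(S_0)$. Finally,

$$n^{-1}|\boldsymbol\Pi_{\hat M}\tilde{\boldsymbol Y}-\boldsymbol\mu|^2=n^{-1}\big(|\boldsymbol e_{\hat M}|^2+|\boldsymbol\Pi_{\hat M}\boldsymbol\xi|^2\big)\le r_{\hat M}.$$

Undoing the centring shifts the fit by a constant. □
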